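\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}

\begin{document}
\title{The Leading Constant of the Distortion-Power Tradeoff in Gaussian Sensor Networks with Random or Path-Loss Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ sensors that sample a Gaussian process and report to a collector over a cooperative multiple access channel with sum power $P$. The process is H\"older continuous in mean square, and its eigenvalues are of order $k^{-x}$. Liu and Ulukus showed that, over a range of powers, the minimum distortion has the same order as the bound obtained by merging all sensors into one transmitter. We study the ratio of the two when $NP\to\infty$ and $\log(NP)$ stays below an explicit power of $N$. For all channel gains in a fixed positive interval, the ratio is asymptotically at most $3/2$, and at most $\pi^2/8$ for Brownian and Gauss-Markov processes. It tends to $1$ in probability for independent nondegenerate random gains when $P$ is bounded away from zero. It also tends to $1$ for bounded power-law path loss when $\log(NP)=N^{o(1)}$. Some condition on the gains is necessary: for Brownian motion, equal gains and sufficiently large polynomial power, the ratio stays bounded away from $1$.
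\end{abstract}

\section{Introduction}
No node of a dense sensor network sees the whole field that the network measures, and the nodes can pool their observations only through the channel that must also carry their report. In this paper, we ask how much distortion this costs. The benchmark is the distortion $D_l^N$ of a single transmitter that knows the field and controls all $N$ antennas. We compare it with the minimum achievable expected distortion $D^N$ of the network.

Liu and Ulukus \cite{LU} posed this problem for Gaussian processes with eigenvalues of order $k^{-x}$. Under regularity conditions on the autocorrelation and the eigenfunctions, they proved that $D^N$ and $D_l^N$ are both of order $(\log NP)^{1-x}$ for $P$ between $N^{-1/2+\epsilon}$ and a stretched exponential in $N$. Their longer paper \cite[Theorems 2 and 6]{LUlong} gives explicit constants, with power $P/N$ per sensor, and these are the best that we know of. The resulting bound on $D^N/D_l^N$ is at best $3+\log 2\approx3.69$ for $x=2$, and it exceeds $2^{x-1}$ for every $x$. Here we obtain a bound that does not depend on $x$, and for two standard gain models we obtain the limit itself.

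Kashyap \emph{et al.} \cite{Kashyap} and Neuhoff and Pradhan \cite{NP} studied distributed compression of densely sampled Gaussian fields. The Berger-Tung rate stays bounded as the density grows, but it remains above the centralized rate. Here the channel is used to remove this loss, by gathering different blocks of the source at different sensors simultaneously.

Gastpar and Vetterli \cite{GV} and Bajwa, Sayeed and Nowak \cite{BSN} obtained a beamforming gain from correlated observations by analog transmission. We need the same gain for digital data. We obtain it with blocks short enough that neighboring sensors compute identical bits. The value of short blocks for nearly identical sources is known from Dueck \cite{Dueck} and from Shirani and Pradhan \cite{SP}.

Our results concern the processes and powers specified in Section III, which include those of \cite{LU}. Theorem \ref{all} shows that $\limsup D^N/D_l^N\le3/2$ for all gains allowed in \cite{LU}. Our main result, Theorem \ref{exact}, shows that $D^N/D_l^N\to1$ in two cases: in probability for independent nondegenerate gains with $P$ bounded away from zero, and for bounded power-law path loss with $\log(NP)=N^{o(1)}$. In these cases, if the eigenvalues satisfy $\lambda_k\sim dk^{-x}$ and there are $K$ channel uses per realization of the field, then
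\begin{align}
D^N\sim\frac{d\,x^x}{x-1}\,\bigl(K\log(NP)\bigr)^{1-x}.\label{main}
\end{align}
Theorem \ref{gap} shows that (\ref{main}) fails for Brownian motion with equal gains once $P$ exceeds a fixed power of $N$. Thus the leading constant depends on the gains between the sensors, although the order does not.

\section{System Model}
We use the model of \cite{LU}, with the spatial interval rescaled to $[0,1]$. The source consists of independent copies $S^{(1)},\dots,S^{(n)}$ of a zero-mean Gaussian process $S(t)$. Sensor $i$ observes all $n$ copies at $t_i=(i-1)/(N-1)$. The collector is node $0$. In each of $nK$ channel uses, where $K$ is a fixed positive integer, node $i$ receives
\begin{align}
Y_i=\sum_{j\ne i}h_{ji}X_j+Z_i,\qquad i=0,\dots,N.
\end{align}
The noises are independent standard Gaussians. The gains do not vary in time, are known to all nodes, and lie in an interval $[\bar h_l,\bar h_u]\subset(0,\infty)$ that does not depend on $N$.

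A node's input may depend on its samples and its past outputs. The time average of $\sum_{i\ge1}EX_i^2$ is at most $P=P(N)$. The collector may send feedback, but none of our schemes uses it. For a block of $n$ functions, write
\[
\|f\|^2=\frac1n\sum_{l=1}^n\int_0^1f^{(l)}(t)^2\,dt.
\]
Then $D^N$ is the infimum of $E\|S-\hat S\|^2$ over all $n$ and all codes, where $\hat S$ is the collector's estimate. Logarithms are natural, and throughout
\[
C=\frac K2\log(NP).
\]

\section{The Class of Gaussian Random Processes}
Let $S(t)=\sum_{k\ge0}S_k\phi_k(t)$ be the Karhunen-Loeve expansion, with decreasing eigenvalues $\lambda_k$. Let $\mathcal B$ be the class of processes with the following two properties.

1. $\lambda_k=\Theta(k^{-x})$ for some $x>1$.

2. $E(S(t)-S(s))^2\le B|t-s|^\alpha$ for some $B$ and some $0<\alpha\le2$.

The class $\mathcal A$ of \cite{LU} is contained in $\mathcal B$. For Brownian motion and the Gauss-Markov process, $\lambda_k\sim dk^{-2}$ and $\alpha=1$. Our upper bounds assume
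\begin{align}
NP\to\infty,\qquad\log(NP)=o\bigl(N^{\alpha/(x-1)}\bigr).\label{range}
\end{align}
This contains the range of \cite{LU}, where the exponent of $N$ is at most $(\alpha-\frac12)/(x-1)$.

Two functions of the rate $R$ will be needed. The distortion-rate function $D_p(R)$ is given by reverse water-filling \cite{Berger}:
\begin{align}
R=\frac12\sum_k\log^+\frac{\lambda_k}\theta,\qquad D_p(R)=\sum_k\min(\lambda_k,\theta).\label{Dp}
\end{align}
The dense limit of Berger-Tung coding with white test noise, as in \cite{LU,NP}, is
\begin{align}
R=\frac12\sum_k\log\Bigl(1+\frac{\lambda_k}\tau\Bigr),\qquad D_b(R)=\sum_k\frac{\lambda_k\tau}{\lambda_k+\tau}.\label{Db}
\end{align}

\begin{Lem}\label{spec}
The following hold for processes in $\mathcal B$.

(a) As $R\to\infty$, $D_p(R)$ and $D_b(R)$ are $\Theta(R^{1-x})$, the parameters $\theta$ and $\tau$ are $\Theta(R^{-x})$, and $\Theta(R)$ eigenvalues exceed $\theta$. Also, $D_p((1-\epsilon)R)\le(1+O(\epsilon))D_p(R)$ uniformly in $0\le\epsilon\le1/2$.

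(b) $D_b(R)\le\frac32D_p(R)$ for every $R>0$.

(c) If $\lambda_k\sim dk^{-x}$, then
\begin{align}
D_p(R)\sim\frac{d\,x^x}{x-1}(2R)^{1-x},\qquad
\frac{D_b(R)}{D_p(R)}\to\kappa(x)=\frac{x-1}x\Bigl(\frac{\pi/x}{\sin(\pi/x)}\Bigr)^x.
\end{align}
\end{Lem}
\begin{IEEEproof}
Suppose that $\lambda_k\sim dk^{-x}$, set the parameter $\theta$ or $\tau$ equal to $dm^{-x}$, and let $m\to\infty$. By comparison with integrals, the two sums in (\ref{Dp}) give $R\sim xm/2$ and $D_p\sim dm^{1-x}x/(x-1)$. Those in (\ref{Db}) give $R\sim xms/2$ and $D_b\sim dm^{1-x}s$, where
\[
s=\int_0^\infty\frac{du}{1+u^x}=\frac{\pi/x}{\sin(\pi/x)}.
\]
Eliminating $m$ proves (c). All summands are nondecreasing in $\lambda_k$, so the same comparison gives the orders in (a). Convexity gives $D_p((1-\epsilon)R)\le D_p(R)+2\epsilon D_p(R/2)$, which completes (a).

For (b), take $\theta$ and $\tau$ with the same rate, and rescale so that $\theta=1$. We claim that, for all $\lambda>0$,
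\[
\frac{\lambda\tau}{\lambda+\tau}+\frac\tau2\Bigl[\log\Bigl(1+\frac\lambda\tau\Bigr)-\log^+\lambda\Bigr]\le\frac32\min(\lambda,1).
\]
For $\lambda\le1$, the two terms are at most $\lambda$ and $\lambda/2$. For $\lambda\ge1$, the left side equals $y-\frac\tau2\log y$ with $y=\lambda\tau/(\lambda+\tau)$. This is convex in $y$, so only the endpoints need checking. One is $\lambda=1$. At the other, $y=\tau$, the value is at most $e/2<3/2$. Now sum over $\lambda=\lambda_k$. The brackets add up to zero.
\end{IEEEproof}

\section{Lower Bounds on the Minimum Achievable Expected Distortion}
\subsection{Arbitrary Channel Gains}
Merging the sensors into one transmitter gives the bound of \cite[Section IV]{LU}:
\begin{align}
D^N\ge D_l^N=D_p\Bigl(\frac K2\log\Bigl(1+P\sum_{i=1}^Nh_{i0}^2\Bigr)\Bigr).\label{cut}
\end{align}
When $NP\to\infty$, the argument of $D_p$ is $C+O(1)$. By Lemma \ref{spec}(a), $D_l^N\sim D_p(C)$ uniformly in the gains.

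\subsection{Equal Channel Gains}
With equal gains, all nodes listen to the same sum. The bound (\ref{cut}) can then be improved.

\begin{Theo}\label{gap}
There are absolute constants $c_0>0$ and $\beta_0<\infty$ with the following property. If $S$ is standard Brownian motion, all $h_{ij}=1$, and $P(N)\ge N^{\beta_0}$, then $\liminf D^N/D_l^N\ge1+c_0$.
\end{Theo}

A nearly optimal code must leave the collector with nearly the posterior law prescribed by reverse water-filling. That law couples adjacent regions of the field, and we show that a sum of separately formed signals cannot reproduce the coupling at no cost. The argument is related to dependence balance \cite{HW,TU} and to the use of diagonal conditional covariances in \cite{WCW}.

\begin{IEEEproof}
Fix a code of length $n$ and distortion $D$. Here $\phi_k(t)=\sqrt2\sin\omega_kt$ and $\lambda_k=\omega_k^{-2}$, with $\omega_k=(k+\frac12)\pi$.

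\emph{Step 1: a common output.} In each channel use, set
\[
\bar Z=\frac1{N+1}\sum_{i=0}^NZ_i,\qquad Y=\sum_{i=1}^NX_i+\bar Z.
\]
Let $V$ collect the differences $Z_i-\bar Z$ at all times. It is independent of the source and of $\bar Z$. By induction on time, $V$ and the past of $Y$ determine the collector's past outputs. Together with a sensor's samples, they also determine that sensor's past outputs, and hence its next input. Since $(\sum_{i\ge1}X_i)^2\le N\sum_{i\ge1}X_i^2$, the chain rule and the Gaussian entropy bound give
\[
I(S;Y,V)\le nC',\qquad C'=\frac K2\log\bigl(1+N(N+1)P\bigr).
\]
Here $S$ and $Y$ denote whole blocks.

\emph{Step 2: distance from the ideal posterior.} Let $\theta$ correspond to the rate $C'$ in (\ref{Dp}). Put $\bar S=E[S\mid Y,V]$ and $D_{lk}=E(S_k^{(l)}-\bar S_k^{(l)})^2\le\lambda_k$, so that $\sum_{l,k}D_{lk}\le nD$.

Given $(Y,V)$, let $q$ be the law under which the $S_k^{(l)}$ are independent Gaussians with variances $\min(\lambda_k,\theta)$ and means $\min(\lambda_k,\theta)\bar S_k^{(l)}/\theta$. Its density $f$ with respect to the prior is proportional to
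\[
\exp\sum_l\Bigl(\frac1\theta\langle s^{(l)},\bar S^{(l)}\rangle-\frac12\langle s^{(l)},Js^{(l)}\rangle\Bigr),\qquad J=\sum_k(\theta^{-1}-\omega_k^2)^+\,\phi_k\otimes\phi_k.
\]
If $\lambda_k>\theta$, coordinate $(l,k)$ contributes $\frac12\log(\lambda_k/\theta)+(\theta-D_{lk})/(2\theta)$ to $E\log f(S)$. Otherwise it contributes
\[
(\lambda_k-D_{lk})\Bigl(\frac1\theta-\frac{\lambda_k}{2\theta^2}\Bigr)\ge\frac{\lambda_k-D_{lk}}{2\theta}.
\]
Hence the expected relative entropy $\Delta$ of the true posterior with respect to $q$ satisfies
\begin{align}
\Delta=I(S;Y,V)-E\log f(S)\le\frac n{2\theta}\bigl(D-D_p(C')\bigr).\label{upperKL}
\end{align}

\emph{Step 3: two groups of sensors.} Divide $[0,1]$ into $m=\lceil\theta^{-1/2}\rceil$ equal cells. Let $\psi_j$ be the symmetric tent function of height $1/(2\sqrt m)$ on cell $j$. The derivatives $\psi_j'$ are orthonormal. Each realization can therefore be written as $S=\sum_jU_j\psi_j+S'$, where the $U_j=\int\psi_j'\,dS$ are independent standard Gaussians, independent of $S'$.

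Put $\Xi=(S',V)$. Let $U_A$ and $U_B$ collect the coefficients of the odd and even cells over all $n$ realizations. Under $q$, and given $S'$, the vector $U$ is Gaussian with a mean $u(\Xi,Y)$. Its realizations are independent, each with inverse covariance
\[
Q=I+\bigl[\langle\psi_i,J\psi_j\rangle\bigr]_{i,j\le m}.
\]
Let $Q_0$ be $Q$ with the entries between odd and even indices set to zero. The tents are orthogonal with $\int\psi_j^2=1/(12m^2)$, and $0\preceq J\preceq m^2I$. Thus both $Q$ and $Q_0$ lie between $I$ and $\frac{13}{12}I$. In particular, $Q-\frac12Q_0\succeq0$.

Write $e=U-u(\Xi,Y)$, and let $Q[e]$ denote the quadratic form summed over the realizations. The chain rule for relative entropy gives
\begin{align}
\Delta\ge-h(U\mid\Xi,Y)+\frac n2\log\det(2\pi Q^{-1})+\frac12EQ[e].\label{chain}
\end{align}

Let $X_A$ and $X_B$ be the sums of the inputs from the odd and even cells. Given $\Xi$ and the past of $Y$, they are functions of $U_A$ and of $U_B$, respectively. Split $\bar Z=Z_A+Z_B$ into independent Gaussian parts of equal variance. Let $\Pi$ be the sequence of pairs $(X_A+Z_A,X_B+Z_B)$, which determines $Y$. The likelihood of $\Pi$ factors into a function of $U_A$ and a function of $U_B$. Hence $U_A$ and $U_B$ are independent given $(\Xi,\Pi)$.

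Given $(U_B,\Xi,Y)$, knowing $\Pi$ is equivalent to knowing $Z_B$. Given $(U,\Xi)$, knowing $Y$ is equivalent to knowing $\bar Z$. Therefore
\[
I(U_A;\Pi\mid U_B,\Xi,Y)\le h(Z_B)-h(Z_B\mid\bar Z)=\frac{nK}2\log2,
\]
and so
\[
h(U\mid\Xi,Y)\le h(U_B\mid\Xi,Y)+h(U_A\mid\Xi,\Pi)+\frac{nK}2\log2.
\]
Average this with the inequality in which $A$ and $B$ are exchanged. Bound each entropy on the right by a Gaussian cross-entropy, using the corresponding block of $Q_0$ as inverse covariance. With $e'=U-E[U\mid\Xi,\Pi]$, the result is
\begin{align}
h(U\mid\Xi,Y)\le\frac n2\log\det(2\pi Q_0^{-1})+\frac14E\bigl(Q_0[e]+Q_0[e']\bigr)+\frac{nK}2\log2.\label{ent}
\end{align}
The difference $e-e'$ is a function of $(\Xi,\Pi)$, and $e'_A$ and $e'_B$ are uncorrelated. It follows that
\[
E\bigl(Q-\tfrac12Q_0\bigr)[e]\ge E\bigl(Q-\tfrac12Q_0\bigr)[e']=\tfrac12EQ_0[e'].
\]
The middle term of (\ref{ent}) is thus at most $\frac12EQ[e]$, and (\ref{chain}) yields
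\begin{align}
\Delta\ge\frac n2\log\frac{\det Q_0}{\det Q}-\frac{nK}2\log2.\label{lowerKL}
\end{align}

\emph{Step 4: the determinant.} With $T=Q_{AA}^{-1/2}Q_{AB}Q_{BB}^{-1/2}$, we have
\[
\log\frac{\det Q_0}{\det Q}=-\log\det(I-TT^{\mathsf T})\ge\operatorname{tr}TT^{\mathsf T}\ge\Bigl(\frac{12}{13}\Bigr)^2\frac1m\Bigl(\sum_{j<m}Q_{j,j+1}\Bigr)^2.
\]
For $\omega_k\le m$, symmetry of the tents gives $\langle\psi_j,\phi_k\rangle=a_k\phi_k((j-\frac12)/m)$ with $a_k\ge\frac14m^{-3/2}\cos\frac12$. Also, $\sum_{j=1}^{m-1}\cos(2\omega_kj/m)=0$, because $j\mapsto m-j$ changes the sign of each term. The product formula for sines now gives
\[
\sum_{j<m}Q_{j,j+1}=(m-1)\sum_k(\theta^{-1}-\omega_k^2)^+a_k^2\cos(\omega_k/m)=\Omega(m).
\]
For the last step, all terms are nonnegative, and the $\Theta(m)$ terms with $\omega_k\le\frac12\theta^{-1/2}$ are each $\Omega(1/m)$.

By Lemma \ref{spec}(a), $m\to\infty$ and $\theta m=\Theta(D_p(C'))$. Thus (\ref{upperKL}) and (\ref{lowerKL}) imply $D^N\ge(1+c_1)D_p(C')$ for large $N$, with an absolute constant $c_1>0$. Finally,
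\[
\frac{D_p(C')}{D_p(C)}\sim\frac C{C'}\ge\frac{\beta_0+1}{\beta_0+2}-o(1).
\]
Take $c_0=c_1/2$ and $\beta_0$ sufficiently large.
\end{IEEEproof}

\section{Upper Bounds on the Minimum Achievable Expected Distortion}
\subsection{Arbitrary Channel Gains}
Throughout this section, $S\in\mathcal B$, condition (\ref{range}) holds, and $N$ is large. Set
\[
M=\min\bigl(\lfloor N/8\rfloor,\lceil C^{x/\alpha}\rceil\bigr),\qquad
\ell=\lceil(M+C)^3C^{2x}\rceil,\qquad\eta=\ell^{-8/\alpha}.
\]
Then $M$, $\ell$ and $1/\eta$ are $C^{O(1)}$, and (\ref{range}) gives $M^{-\alpha}=o(C^{1-x})$.

Divide $[0,1]$ into $M$ equal cells. The \emph{head} of cell $j$ is the sensor nearest its midpoint, at position $s_j$. \emph{Cluster} $j$ consists of the $G=\lceil\eta N\rceil$ consecutive sensors starting at the head. It has width at most $2\eta$ and lies in the middle half of the cell. The source is coded in blocks of length $\ell$, with three conventions.

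First, an event is \emph{negligible} if its probability is $O(C^{-2x})$. The collector projects each estimated block onto the ball of squared radius $2E\|S\|^2$. The source block lies in this ball except with probability $O(1/\ell)$, and when it does, projection cannot increase the error. By the Cauchy-Schwarz inequality, a negligible event then adds only $O(C^{-x})=o(D_p(C))$ to the distortion.

Second, a \emph{symbol of range $A$} takes the values $0,C,\dots,(2^q-1)C$, where $q$ is the largest integer with $2^qC\le A$. It carries $\log A-O(\log C)$ nats. In Gaussian noise of variance $O(1)$, with a further disturbance of size at most $1$, it is misread with probability $e^{-\Omega(C^2)}$.

Third, the nodes may share randomness. Our schemes meet the power constraint for every value of this randomness, so it can be fixed at the end without increasing the distortion.

We begin with a Berger-Tung code that has polynomial block length and tolerates rounded inputs. It is a successive application of the one-shot Wyner-Ziv code of Li and Anantharam \cite{LA}.

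\begin{Lem}\label{oneshot}
Let $V\in\mathbb R^m$ be zero-mean Gaussian. Let $U_j^*=V_j+\sigma_jW_j$, where $W$ is an independent standard Gaussian vector and $\sigma_j\ge\sigma>0$. Put
\[
v_j=\operatorname{Var}(U_j^*\mid U_{<j}^*),\qquad I_j=\tfrac12\log(v_j/\sigma_j^2),
\]
so that $\sum_jI_j=I(V;U^*)$. Let $\mathbf V$ consist of $\ell$ independent copies of $V$, and let $\tilde{\mathbf V}$ be a random array within Euclidean distance $\sigma$ of $\mathbf V$.

With shared randomness, each $\tilde{\mathbf V}_j\in\mathbb R^\ell$ can be encoded separately into $b_j=\lceil\ell(I_j+1/m)/\log2\rceil$ bits so that, except with probability $O(m^3/\ell)$, a decoder recovers all the vectors $\mathbf U_j=\tilde{\mathbf V}_j+\sigma_j\mathbf W_j$. Here $\mathbf W$ is a standard Gaussian array independent of $(\mathbf V,\tilde{\mathbf V})$.
\end{Lem}
\begin{IEEEproof}
The Poisson matching lemma \cite[Lemma 1]{LA} states the following. Fix a $\sigma$-finite measure on a Polish space. From one Poisson process, one can select a sample $\xi_p$ with law $p$ for every probability density $p$, in such a way that
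\[
\Pr(\xi_{p'}\ne\xi_p\mid\xi_p)\le p(\xi_p)/p'(\xi_p).
\]
Use an independent process for each $j$, on the space $\mathbb R^\ell\times\{0,1\}^{b_j}$. Encoder $j$ selects a pair from $\mathcal N(\tilde{\mathbf V}_j,\sigma_j^2I)\times\mathrm{Uniform}$. The first component is $\mathbf U_j$, and the second is the transmitted string. This gives $\mathbf W$ the stated law.

Let $L_j$ be the linear predictor of $U_j^*$ from $U_{<j}^*$. Having recovered $\mathbf U_{<j}$, the decoder selects from $\mathcal N(L_j\mathbf U_{<j},v_jI)$ times the point mass at the received string. Apply the matching lemma conditionally on $(\mathbf V,\tilde{\mathbf V},\mathbf U_{<j})$, for each value of the string. The probability of a first error at stage $j$ is at most
\begin{align}
E\min\Bigl\{1,\exp\Bigl(-\frac\ell m+\frac{|\mathbf e_j|^2-|\mathbf W_j|^2}2\Bigr)\Bigr\},\qquad
\mathbf e_j=\frac{\mathbf U_j-L_j\mathbf U_{<j}}{\sqrt{v_j}}.\label{pml}
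\end{align}
The linear map $\mathbf U\mapsto\mathbf e$ whitens $U^*$, whose covariance is at least $\sigma^2I$. Its norm is therefore at most $1/\sigma$. Hence $\mathbf e_j$ is within distance $1$ of a standard Gaussian vector, and $|\mathbf e_j|^2-|\mathbf W_j|^2$ has second moment $O(\ell)$. By Chebyshev's inequality, (\ref{pml}) is at most $O(m^2/\ell)+e^{-\ell/(2m)}=O(m^2/\ell)$. Sum over $j$.
\end{IEEEproof}

\begin{Lem}\label{source}
Let $R$ be a fixed positive multiple of $C$.

(a) Every sensor in cluster $j$ can compute a string of $b_j$ bits from its own $\ell$ samples, where
\[
\sum_jb_j\log2=(1+o(1))\ell R,\qquad\max_jb_j=O(\ell\log C).
\]
Outside a negligible event, the strings agree within each cluster, and decoding them yields a block $\tilde S$ that satisfies $E\|S-\tilde S\|^2\le(1+o(1))D_b(R)$.

(b) There is a codebook $\mathcal C$ of at most $e^{\ell(R+2)}$ blocks with $E\min_{w\in\mathcal C}\|S-w\|^2\le(1+o(1))D_p(R)$.
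\end{Lem}
\begin{IEEEproof}
(a) Let $V_j=S(s_j)/\sqrt M$. Identify $v\in\mathbb R^M$ isometrically with the step function equal to $\sqrt Mv_j$ on cell $j$. Then $E\|S-V\|^2\le BM^{-\alpha}=o(C^{1-x})$.

Let $\mu_k$ be the decreasing eigenvalues of the covariance of $V$, padded with zeros. By Mirsky's inequality \cite{Mirsky}, the Euclidean distance between the singular value sequences of two operators is at most their Hilbert-Schmidt distance. For the operators $f\mapsto\langle S,f\rangle$ and $f\mapsto\langle V,f\rangle$, this gives
\[
\sum_k(\sqrt{\mu_k}-\sqrt{\lambda_k})^2=o(C^{1-x}).
\]
Take $\tau=\Theta(C^{-x})$ from (\ref{Db}), and let $U^*=V+\sqrt\tau W$. On $u\ge0$, the functions $\sqrt{\log(1+u^2/\tau)}$ and $u/\sqrt{1+u^2/\tau}$ have Lipschitz constants $\tau^{-1/2}$ and $1$. Evaluating them at $\sqrt{\mu_k}$ and $\sqrt{\lambda_k}$ and using the triangle inequality, we obtain
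\[
I(V;U^*)\sim R,\qquad E\|V-E[V\mid U^*]\|^2\sim D_b(R).
\]

Each cluster member rounds its values $S^{(l)}(t_i)/\sqrt M$ down to a grid of spacing $1/\ell$ with a shared uniform shift. By condition 2 and Dudley's entropy bound \cite{Dudley}, the expected oscillation of $S$ over a cluster is $O(\eta^{\alpha/2})=O(\ell^{-4})$. For one cluster and one realization, the rounded values therefore differ with probability $O(\ell^{-3})$. The union of these $M\ell$ events is negligible.

The heads' rounded array $\tilde{\mathbf V}$ satisfies $|\tilde{\mathbf V}-\mathbf V|^2\le M/\ell\le\tau$. Let every member of cluster $j$ run encoder $j$ of Lemma \ref{oneshot}, with $\sigma_j^2=\tau$. Define $\tilde S$ by applying the linear estimator of $V$ from $U^*$ to $\mathbf U$. This estimator is a contraction, so rounding changes $\tilde S$ by at most $\sqrt{\tau/\ell}$ in norm. The triangle inequality gives the distortion bound. The bounds on $b_j$ follow from $I(V;U^*)\sim R$ and $v_j=O(1)$.

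(b) Apply Lemma \ref{oneshot}, without rounding, to the $O(C)$ coefficients $S_k$ with $\lambda_k>\theta$, using $\sigma_k^2=\theta\lambda_k/(\lambda_k-\theta)$. The mutual information is $R$, and the linear estimate of $S$ has error $D_p(R)$. Let $\mathcal C$ contain all estimates that the decoder can produce, together with the zero block. Using the zero block on the negligible failure event costs $O(C^{-x})$. Now fix the shared randomness.
\end{IEEEproof}

\begin{Theo}\label{all}
Let $S\in\mathcal B$ and assume (\ref{range}). For arbitrary gains in $[\bar h_l,\bar h_u]$,
\[
\limsup_{N\to\infty}\frac{D^N}{D_l^N}\le\frac32.
\]
If $\lambda_k\sim dk^{-x}$, then $3/2$ may be replaced by $\kappa(x)$. These bounds are achieved with power at most $P/N$ at every sensor and with no reception at the sensors.
\end{Theo}
\begin{IEEEproof}
Use Lemma \ref{source}(a) with $R=(1-\epsilon)C$. Concatenate the $M$ strings and cut the result into symbols of range $\bar h_l\eta\sqrt{NP}$. Each carries $C/K-O(\log C)$ nats, so $\ell K$ symbols suffice.

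Write a symbol as $z=\sum_jz_j$, where $z_j$ retains only the binary digits that belong to cluster $j$. Member $i$ of that cluster computes $z_j$ from its own string and sends $z_j/(Gh_{i0})$. This has magnitude at most $\sqrt{P/N}$. When the strings agree within clusters, the collector receives $z+Z_0$. It therefore recovers $\tilde S$ outside a negligible event, and
\[
D^N\le(1+o(1))D_b((1-\epsilon)C).
\]
Apply Lemma \ref{spec} and let $\epsilon\to0$.
\end{IEEEproof}

For Brownian motion and the Gauss-Markov process, the bound is $\kappa(2)=\pi^2/8<1.24$. The scheme uses the channel at the full rate $C$ to first order, so its remaining loss comes from distributed compression alone.

\subsection{Random and Path-Loss Channel Gains}
We now remove this loss under either of the following assumptions.

(R) \emph{Random gains.} For each $N$, the gains are independent random variables in $[\bar h_l,\bar h_u]$, with variances at least a constant $v>0$. Reciprocal gains $h_{ij}=h_{ji}$, independent over unordered pairs, are also allowed. The power satisfies $\inf_NP(N)>0$.

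(L) \emph{Path loss.} Between sensors, $h_{ij}=g(|t_i-t_j|)$, where $g(u)=g_0(u_0+u)^{-\nu}$ with constants $g_0,u_0,\nu>0$. The gains to and from the collector are arbitrary in $[\bar h_l,\bar h_u]$. The power satisfies $\log(NP)=N^{o(1)}$.

Under (R), the gains are drawn once, before the code is chosen. They need not be identically distributed. In particular, (R) covers an arbitrary gain matrix with small independent perturbations of fixed variance.

\begin{Theo}\label{exact}
Let $S\in\mathcal B$ and assume (\ref{range}). Under (L),
\[
\lim_{N\to\infty}\frac{D^N}{D_l^N}=1.
\]
Under (R), the same limit holds in probability. If also $\lambda_k\sim dk^{-x}$, then (\ref{main}) holds in the same sense.
\end{Theo}

The scheme first describes the field much more finely than the collector could receive. This description is gathered inside the network and compressed again. The next lemma shows that gathering takes an arbitrarily small share of the channel uses.

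\begin{Lem}\label{gather}
Assume (R) or (L), and fix $0<\epsilon<1/4$ and $\Lambda\ge1$. There is an integer $r$ such that the following holds for large $N$; under (R), it holds on a set of gains whose probability tends to one.

Encode $r$ blocks by Lemma \ref{source}(a) at rate $\Lambda C$. Let $F$ be any function of the strings of one block that takes at most $e^{\ell((1-2\epsilon)C+2)}$ values. Then, in $r\ell K$ channel uses and outside a negligible event, the collector can learn the value of $F$ for each of the $r$ blocks.
\end{Lem}
\begin{IEEEproof}
We choose $r$ disjoint sets of sensors, called hubs. In the first phase, the strings of block $c$ are sent to hub $c$, for all $c$, in at most $\epsilon r\ell K$ channel uses. In the second phase, each hub has $\lfloor(1-\epsilon)\ell K\rfloor$ uses to send its value of $F$. A rate of $(1-\epsilon-o(1))C/K$ nats per use suffices for this, since $(1-\epsilon)^2>1-2\epsilon$.

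\emph{First phase under (R).} Take $r\ge6\Lambda/\epsilon$. Each hub is a single sensor that is not a head. Put $\gamma=1/\log N$, and note that $\log N=O(C)$. We use zero-forcing by amplifying relays, as in \cite{RW}.

Consider $r'\le r$ distinct heads $i_1,\dots,i_{r'}$, matched to distinct hubs $k_1,\dots,k_{r'}$. For every other sensor $j$, let
\[
\mathbf g_j=(h_{i_aj}h_{jk_b})_{a,b\le r'}.
\]
These vectors are bounded and independent. Each is the tensor product of two independent vectors whose second-moment matrices are at least $vI$. Thus $E\mathbf g_j\mathbf g_j^{\mathsf T}\succeq v^2I$. By Hoeffding's inequality, applied entrywise,
\[
\Gamma=\sum_j\mathbf g_j\mathbf g_j^{\mathsf T}\succeq\tfrac12v^2NI
\]
except with probability $e^{-\Omega(N)}$. With probability tending to one, this holds for all $O(N^{2r})$ matchings. The weights $w_j=\mathbf g_j^{\mathsf T}\Gamma^{-1}\operatorname{vec}(I_{r'})$ are then $O(1/N)$ and satisfy $\sum_jh_{i_aj}w_jh_{jk_b}=\delta_{ab}$.

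In one channel use, the heads $i_a$ send symbols $z_a$ of range $\sqrt{P/r}$. In the next, each relay $j$ sends $\gamma\sqrt Nw_jY_j$. The relays use total power $O(\gamma^2(1+P))\le P$. Hub $k_a$ receives $\gamma\sqrt Nz_a$ in Gaussian noise of variance $O(1)$. Scaling the symbol spacing by $1/(\gamma\sqrt N)$, each matched pair thus exchanges a symbol of range $\gamma\sqrt{NP/r}$, which carries $(1-o(1))C/K$ nats.

Form the bipartite multigraph of heads and hubs with one edge for each symbol to be delivered. By Lemma \ref{source}(a), each hub has degree at most $3K\Lambda\ell$, and each head has degree $o(\ell)$. By K\H{o}nig's edge-coloring theorem, the edges split into at most $3K\Lambda\ell$ matchings. The phase therefore takes at most $6K\Lambda\ell\le\epsilon r\ell K$ uses.

\emph{Second phase under (R).} We use matched-filter relays, as in \cite{MB}, in groups that take turns. Centering the gains in the relay weights keeps the groups from interfering coherently.

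Fix a hub $s$ and an integer $L$ with $L/(L+1)\ge1-\epsilon$. Choose disjoint groups $\mathcal R_1,\dots,\mathcal R_L$ of $\lfloor(N-1)/L\rfloor$ other sensors each. A frame has $L+1$ uses. In use $t\le L$, the hub sends $z_t$, with $z_t^2\le P/2$, and the group $\mathcal R_t$ listens. In use $t+1$, each $j\in\mathcal R_t$ sends $a_jY_j$, where
\[
a_j=\gamma N^{-1/2}\hat h_{sj}\hat h_{j0},\qquad\hat h=h-Eh.
\]
With $\mathcal R_0$ empty, a relay $j\in\mathcal R_t$ hears
\[
Y_j=h_{sj}z_t+H_j+Z_j,\qquad H_j=\sum_{i\in\mathcal R_{t-1}}h_{ij}a_iY_i.
\]
With $z_{L+1}=0$, the collector hears $\beta_tz_t+T_t$ in use $t+1$, where
\[
\beta_t=\sum_{j\in\mathcal R_t}h_{sj}a_jh_{j0},\qquad
T_t=h_{s0}z_{t+1}+\sum_{j\in\mathcal R_t}h_{j0}a_j(H_j+Z_j)+Z_0.
\]

Regard each signal as a linear form in the $z_t$ and the noises. Let $|\cdot|$ be the Euclidean norm of its coefficient vector, and take expectations over the gains. Term $i$ of $H_j$ contains the centered factor $\hat h_{i0}$, which is independent of everything else in that sum. Cross terms therefore vanish, and
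\[
E|H_j|^2=O(\gamma^2)\max_{i\in\mathcal R_{t-1}}E|Y_i|^2.
\]
By induction on $t$, both $E|H_j|^2$ and $E|Y_j|^2$ are $O(1)$. In the sum within $T_t$, the factor $\hat h_{sj}$ plays the same role, so $E|T_t|^2=O(1)$. Finally, $E\beta_t\ge\gamma N^{-1/2}v^2|\mathcal R_t|$ and $\operatorname{Var}\beta_t=O(\gamma^2)$.

By the inequalities of Markov and Chebyshev, with probability tending to one,
\[
\beta_t=\Omega(\gamma\sqrt N),\qquad|T_t|^2\le\log N,\qquad\sum_{j\in\mathcal R_t}a_j^2|Y_j|^2\le\gamma
\]
for all $t\le L$ and all $r$ hubs. Fix such gains. The relay power is at most $\gamma(1+LP)\le P/2$. The matrix from $(z_1,\dots,z_L)$ to the collector's $L$ observations is $\operatorname{diag}(\beta_t)$ plus a matrix of norm $O(\sqrt{\log N})$. Inverting it gives each $z_t$ in Gaussian noise of variance $O(N^{-1}\log^3N)$. After scaling, a frame carries $L$ symbols of range $\sqrt{NP/(2\log^3N)}$. This gives the required rate.

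\emph{First phase under (L).} Take $r\ge2\Lambda/\epsilon^2$ and $\rho=(NP)^{-\epsilon}=e^{-\Theta(C)}$. Under (L), every quantity of size $C^{O(1)}$ is $N^{o(1)}$, so $G\to\infty$. Let $y_c$ be the sensor position nearest $c/(8rM)$. Hub $c$ consists of the sensors in $[y_c,y_c+\rho]$, and has $n_c\ge\rho N/2$ members. The hubs are disjoint and lie to the left of all clusters.

In each cluster, choose $G'=\lfloor G/r\rfloor$ disjoint $r$-tuples of sensors, each with index spacing $G'$. For a tuple at positions $p_1<\dots<p_r$, let $\mathbf H=[g(p_a-y_c)]_{a,c\le r}$. Taking divided differences in the rows and the columns gives, uniformly over the tuples,
\[
\frac{\det\mathbf H}{\prod_{a<b}(p_b-p_a)(y_b-y_a)}
=\det\Bigl[\frac{(-1)^cg^{(a+c)}(p_1)}{a!\,c!}\Bigr]_{0\le a,c<r}+o(1).
\]
The numbers $(-1)^kg^{(k)}(p)$ are the moments of a positive density proportional to $s^{\nu-1}e^{-(u_0+p)s}$ on $s>0$. Their Hankel matrix is positive definite. Hence the determinant on the right is bounded away from zero for $p_1\in[0,1]$. All spacings on the left are at least $C^{-O(1)}$, so $\mathbf H^{-1}$ has entries of size at most $C^{O(1)}$.

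The clusters take turns. To deliver symbols $z_1,\dots,z_r$ of range $\rho^{-1/2}$ to the $r$ hubs, every tuple in the active cluster sends the solution of
\[
\sum_aX_a\,g(p_a-y_c)=z_c/G',\qquad c=1,\dots,r.
\]
Each sensor computes its own input from its own strings. The total power is at most $C^{O(1)}/(\rho N)\le P$. When the strings agree, every member of hub $c$ receives $z_c$, its own noise, and a disturbance of size at most $C^{O(1)}\rho^{1/2}=o(1)$, because $g$ is Lipschitz. Each use thus carries $(\epsilon-o(1))C/K$ nats to every hub. The phase takes at most $(1+o(1))K\Lambda\ell/\epsilon+M\le\epsilon r\ell K$ uses.

\emph{Second phase under (L).} When the strings agree within clusters, each hub member misreads some symbol with probability $e^{-\Omega(C^2)}$. By Markov's inequality, outside a negligible event, the fraction of members that hold a wrong value of $F$ is $e^{-\Omega(C^2)}$.

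Hub $c$ expresses $F$ in symbols $z$ of range $\bar h_l\sqrt{n_cP}$, and member $i$ sends $z/(n_ch_{i0})$. The total power is at most $P$. The members in error disturb the collector's signal by at most $e^{-\Omega(C^2)}\sqrt{NP}=o(1)$. Each symbol carries at least $(1-\epsilon)C/K-O(\log C)$ nats, as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{exact}]
Fix $\epsilon$ and $\Lambda$ as in Lemma \ref{gather}. Let $\tilde S$ be the reconstruction of Lemma \ref{source}(a) at rate $\Lambda C$. Let $\mathcal C$ be the codebook of Lemma \ref{source}(b) at rate $(1-2\epsilon)C$. Let $F$ decode the strings and return the index of the nearest word of $\mathcal C$.

By Lemma \ref{gather}, outside a negligible event, the collector obtains the word $\hat S$ nearest to $\tilde S$. This word satisfies
\[
\|S-\hat S\|\le2\|S-\tilde S\|+\min_{w\in\mathcal C}\|S-w\|.
\]
Minkowski's inequality and Lemma \ref{spec}(a) give
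\begin{align*}
\sqrt{D^N}&\le(1+o(1))\Bigl(2\sqrt{D_b(\Lambda C)}+\sqrt{D_p((1-2\epsilon)C)}\Bigr)\\
&\le\bigl(1+O(\epsilon)+O(\Lambda^{(1-x)/2})+o(1)\bigr)\sqrt{D_p(C)}.
\end{align*}
The constants in the two $O$ terms depend only on the process. Under (R), the bound holds with probability tending to one. Since $\epsilon$ can be arbitrarily small and $\Lambda$ arbitrarily large, the theorem follows from (\ref{cut}) and Lemma \ref{spec}(c).
\end{IEEEproof}

Both (R) and (L) allow a constant total power $P=P_{\text{tot}}$ and a constant power per sensor $P=NP_{\text{ind}}$. These two choices give distortions of the same order \cite{LU}. When $\lambda_k\sim dk^{-x}$, Theorem \ref{exact} shows that they differ asymptotically by exactly the factor $2^{x-1}$. For standard Brownian motion, the two distortions are asymptotic to $4/(\pi^2K\log N)$ and $2/(\pi^2K\log N)$.

\section{Conclusion}
For processes in $\mathcal B$ and powers satisfying (\ref{range}), a dense sensor network asymptotically loses at most a factor $3/2$ in distortion against a single transmitter that knows the whole field. Under the random-gain assumption (R) or the path-loss assumption (L), it loses nothing to first order. For Brownian motion with equal gains, $P\ge N^{\beta_0}$ and $\log P=o(N)$, the loss is asymptotically between $1+c_0$ and $\pi^2/8$. We have not determined its exact value in that case, nor whether equal gains cause any loss at constant total power.

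\end{document}
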